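# Polynomial-time exploration by the adaptive biasing force method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive biasing force (ABF) method computes free energies by cancelling, along a simulated trajectory, the running average of the force felt at each location. Its purpose is to avoid waiting times that are exponential in the free energy barriers. This acceleration has been proved for infinitely many trajectories, while the known convergence theorems for one trajectory are asymptotic and concern reweighted averages. We prove it for one trajectory and plain averages, with the bias projected onto gradients. Under a Poincaré inequality for the conditional laws alone, overdamped ABF on the torus learns the free energy in polynomial time from every starting point. For a small bandwidth it also converges almost surely, at rate $t^{-1/2}\log t$. The proof treats ABF as an exploring agent that carries a recursive Nadaraya–Watson estimator.

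## I. INTRODUCTION

Consider a chemist who simulates a molecule to learn how its free energy depends on a torsion angle. Left alone, the molecule stays in one well for a time exponential in the depth of the well. The chemist therefore records the average force felt at each angle and applies the opposite force. These averages are reliable only where the molecule has been, and where it goes depends on the averages. Does this loop chart the whole landscape in polynomial time?

The procedure is the adaptive biasing force method [2], [3], a standard tool of molecular simulation [4]. Lelièvre, Rousset and Stoltz [5] explained its efficiency in the limit of infinitely many trajectories. There, the convergence rate is governed by the mixing of the other coordinates, and the free energy barriers do not enter it. To our knowledge, the corresponding question for a single trajectory has remained open. The usual analysis of an adaptive sampler freezes the bias and waits for the dynamics to mix. Before the bias has been learnt, that wait is exponential.

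Work on safe reinforcement learning suggests another route. Murali, Deka and Baumann [1] give an agent a Nadaraya–Watson estimator, stored as two running sums at each node of a grid. Their confidence bound at a node depends on the visits near it, regardless of how the agent chose them. A counting argument then limits the time spent at uncertain nodes, and mixing plays no role. Our starting point is that their two sums are the accumulators of ABF.

Two obstacles prevent a direct transfer. The bound in [1] needs conditionally centred noise, whereas force measurements are correlated with each other and with the motion. Moreover, their agent is steered to uncertain states, whereas a molecule only diffuses.

*1) Contributions:* We overcome both obstacles.

- We prove a deviation inequality for adaptively biased diffusions in which barriers have a polynomial cost (Lemma 1).
- We derive time-uniform confidence intervals for the ABF estimate, valid before any barrier has been crossed (Lemma 2).
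- We show that one trajectory covers the grid and learns the free energy in polynomial time, for any fixed number of reaction coordinates (Theorem 1).
- We prove almost sure convergence without reweighting, with a rate (Theorem 2).

*2) Related work:* The mean-field theory of [5] assumes a logarithmic Sobolev inequality for the conditional laws. It was extended to the projected bias in [6], [7], and particle approximations on finite time intervals were justified in [8]. Closest to our setting are Benaïm, Bréhier and Monmarché [9] and Ehrlacher, Lelièvre and Monmarché [10]. They prove almost sure convergence for one trajectory on the torus when past samples are reweighted to undo the bias. Their results do not give a burn-in time polynomial in the barriers. For the related Wang–Landau algorithm, exit times were analysed in a three-state model [11].

Several ingredients of our proofs come from elsewhere. The confidence bound in [1] builds on [12]. Bounding additive functionals through the $L^2$ norm of a Feynman–Kac semigroup follows Wu [13]; see also [14]. Adjoining finitely many accumulators to make a self-interacting diffusion Markovian appears in [15]. The work and memory terms in Lemma 1 parallel those of nonequilibrium thermodynamics [16], [17]. Lemma 3 uses a two-scale computation as in [18], and the orthogonality of the projection as in [6], [7].

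## II. PROBLEM SETTING

Let $\mathbb T=\mathbb R/\mathbb Z$. A configuration is $x=(z,y)\in\mathbb T^m\times\mathbb T^{d-m}$, where $z$ is the reaction coordinate. We regard $m$ as fixed and $d$ as large. This is the setting of [9], [10], and extended-system ABF puts nonlinear reaction coordinates in this form [19].

The potential $V$ includes the inverse temperature. The free energy and the conditional laws are
$$A(z)=-\log\int e^{-V(z,y)}dy,\qquad \mu_z(dy)=e^{A(z)-V(z,y)}dy.$$
We shift $V$ by a constant so that $\int A=0$. The simulation observes the force $f=\nabla_zV$. Our target is the mean force $F(z)=\nabla A(z)=\mu_z(f)$, and $\eta=f-F$ is the measurement noise.

**Assumption 1.** The potential $V$ is smooth, $|\nabla V|\le M$, and $F$ is $L$-Lipschitz, with $M,L\ge1$.

One can always take $L=M^2+\|\nabla^2V\|_\infty$. A bias that depends only on $z$ cannot in general remove barriers in $y$, so we also need an assumption on the remaining coordinates.

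**Assumption 2.** There is $\rho\in(0,1]$ such that $\rho\operatorname{Var}_{\mu_z}(u)\le\mu_z(|\nabla_yu|^2)$ for all $z$ and all smooth $u$.

This Poincaré inequality is implied by the logarithmic Sobolev inequality used in [5]. We assume nothing about mixing in $z$, and no separation of time scales between $z$ and $y$.

## III. ADAPTIVE BIASING ALGORITHM

We first define the algorithm and then state its guarantees. All proofs are in Section VI.

### A. Nadaraya–Watson estimator

Let $\mathcal S\subset\mathbb T^m$ be the grid of spacing $\lambda$, with $N=\lambda^{-m}$ nodes. For $s\in\mathcal S$, let $K_s(z)=K((z-s)/\lambda)$, understood periodically.

**Assumption 3.** The kernel $K\ge0$ is smooth and supported in $[-1,1]^m$, and its integer translates sum to one. The number $1/\lambda$ is an integer, at least $\max(3,L)$.

Thus $\sum_sK_s=1$ and $\int K_s=1/N$. A smoothed histogram bin is an example. Assumptions 1–3 hold throughout, and $c,C$ denote positive constants that depend only on $m$ and $K$.

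Along a trajectory $X_t=(Z_t,Y_t)$ we keep the continuous-time version of the statistics in [1]:
$$\theta_t(s)=\int_0^tK_s(Z_\tau)f(X_\tau)\,d\tau,\qquad \kappa_t(s)=1+\int_0^tK_s(Z_\tau)\,d\tau,\qquad a_t(s)=\frac{\theta_t(s)}{\kappa_t(s)}.\tag{1}$$
At most $2^m$ nodes change at any instant.

We call $a\in(\mathbb R^m)^{\mathcal S}$ a *table*. Its norm is $\|a\|=\max_s|a(s)|$, and its interpolant is $G_a=\sum_sK_s\,a(s)$. Note that $\|a_t\|\le M$.

### B. The algorithm

For a bounded vector field $G$ on $\mathbb T^m$, let $\mathcal PG$ be the zero-mean function whose gradient is closest to $G$ in $L^2$. The operator $\mathcal P$ is convolution with the gradient of the Green function of the torus, which is integrable. Hence, for Lipschitz $G$, we have $\mathcal PG\in C^1$ and
$$\|\mathcal PG\|_\infty\le C\|G\|_\infty,\qquad\|\nabla\mathcal PG\|_\infty\le C\operatorname{Lip}(G),\qquad\int\nabla h\cdot\nabla\mathcal PG=\int\nabla h\cdot G\quad(h\in C^1).\tag{2}$$
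Also, $\mathcal PF=A$.

Put $A_a=\mathcal PG_a$ and $V_a(x)=V(x)-A_a(z)$. The algorithm couples (1) with
$$dX_t=-\nabla V_{a_t}(X_t)\,dt+\sqrt2\,dB_t,\tag{3}$$
where $B$ is a Brownian motion and $X_0$ is an arbitrary point. The coefficients are smooth, so there is a unique solution.

For $m=1$, the projection only subtracts the mean of the table from $G_a$, which makes the bias periodic. For $m\ge2$, it is the Helmholtz projection of projected ABF [6], [7].

### C. Confidence intervals

For $\delta\in(0,1)$, define
$$\sigma=\frac{4M}{\sqrt\rho},\qquad\Gamma_t=M(d+N)\log\big(MN(t+2)\big)+\log\frac1\delta .$$
We need a substitute for the martingale inequality behind [1]. Call a continuous function $W(x,a)\le1$ *admissible* if, for every table $a$ and every smooth $u$,
$$\int W(x,a)\,u^2e^{-V_a}dx\le\mathcal E_a(u):=\int|\nabla u|^2e^{-V_a}dx.\tag{4}$$
This condition involves only frozen tables. Nevertheless, it controls the adaptive process.

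**Lemma 1.** Let $W$ be admissible and $\ell$-Lipschitz in $a$ on $\{\|a\|\le M\}$. For each $T\ge1$, with probability at least $1-\delta$,
$$\int_0^TW(X_t,a_t)\,dt\le\ell+C\Gamma_T.$$

Feedback can push the system out of equilibrium by doing work on it or by storing information about it. The proof shows that running averages do only a logarithmic amount of each.

Let $b=2\sqrt m\,L\lambda$, which bounds the variation of $F$ on the support of each $K_s$. Let $R_t(s)=\int_0^tK_s(Z_\tau)\eta(X_\tau)\,d\tau$.

**Lemma 2.** With probability at least $1-\delta$, for all $t\ge0$,
$$\sum_s\frac{|R_t(s)|^2}{\kappa_t(s)}\le C\sigma^2\Gamma_t.\tag{5}$$
On this event, for all $t$, all $s$ and all $z\in\operatorname{supp}K_s$,
$$|a_t(s)-F(z)|\le b+C\sigma\sqrt{\Gamma_t/\kappa_t(s)}.\tag{6}$$

The width has the form found in [1]: a Lipschitz bias plus a term that shrinks with the local count. We can therefore count as they do. Let $r_a=(|F-G_a|-b)_+$ be the error in excess of the bias.

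**Corollary 1.** On the event of Lemma 2, for all $T\ge0$,
$$\int_0^Tr_{a_t}(Z_t)^2\,dt\le C\sigma^2N\Gamma_T\log(T+2).$$

### D. Time averages

Corollary 1 says that the estimate is usually accurate at the current position. We must also rule out confinement by errors elsewhere, which the projection spreads over the whole torus.

Let $\bar e_a(z)$ be the point nearest to $F(z)-G_a(z)$ in the ball of radius $b$ about the origin. Define a probability density and a probability measure by
$$\pi_a\propto e^{-\mathcal P\bar e_a},\qquad\nu_a(dz,dy)=\pi_a(z)\,dz\,\mu_z(dy).$$
Thus $\nu_a$ would be the equilibrium if all large errors were clipped. Clipping is 1-Lipschitz and $b\le C$, so (2) gives, for all tables,
$$\pi_a\ge c,\qquad\|\pi_a-1\|_\infty\le Cb,\qquad\|\pi_a-\pi_{a'}\|_\infty\le C\|a-a'\|.\tag{7}$$

**Lemma 3.** Let $\varphi:\mathbb T^d\to[-1,1]$ be continuous. With probability at least $1-\delta$, for all $t\ge1$,
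$$\Big|\frac1t\int_0^t\big(\varphi(X_\tau)-\nu_{a_\tau}(\varphi)\big)d\tau\Big|\le C\varepsilon_t,\qquad\varepsilon_t:=\sigma\sqrt{\frac{N\Gamma_t\log(t+2)}t}.$$

### E. Exploration and convergence

For a sufficiently large $C_*=C_*(m,K)$, set
$$\Lambda=\frac{M^2N^3}{\rho}\Big(M(d+N)+\log\frac1\delta\Big),\qquad t^*=C_*\Lambda\log^2\Lambda.$$

**Theorem 1.** Fix a starting point and a continuous $\varphi:\mathbb T^d\to[-1,1]$. With probability at least $1-\delta$, the following hold for all $t\ge t^*$.

1. Every node has been explored: $\min_s\kappa_t(s)\ge ct/N$.
2. The mean force and the free energy have been learnt: $\|G_{a_t}-F\|_\infty+\|A_{a_t}-A\|_\infty\le CL\lambda$.
3. The trajectory samples the flattened law: $\big|t^{-1}\int_0^t\varphi(X_\tau)d\tau-\int\mu_z(\varphi)dz\big|\le CL\lambda$.

With a small enough bandwidth, the estimate also settles on a deterministic limit.

**Theorem 2.** There is $c_0=c_0(m,K)>0$ such that the following holds if $L\lambda\le c_0$. Exactly one table $a^*$ satisfies
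$$\int K_s\,\big(F-a^*(s)\big)\,e^{A_{a^*}-A}\,dz=0\qquad\text{for all }s.\tag{8}$$
With probability at least $1-\delta$, for all $t\ge t^*$,
$$\|a_t-a^*\|\le CN\varepsilon_t+M(t^*/t)^{3/4}.$$
Almost surely, $\|a_t-a^*\|=O(t^{-1/2}\log t)$, and the normalized occupation measure of $X$ converges weakly to the law proportional to $e^{-V_{a^*}}$.

**Remark 1.** For accuracy $\epsilon\in(0,1)$ in Theorem 1, take $1/\lambda=\lceil CL/\epsilon\rceil$. Up to logarithms, the time required is at most
$$M^3\rho^{-1}(L/\epsilon)^{3m}\big(d+(L/\epsilon)^m\big).$$
The barriers of $A$ enter only through $M$ and $L$. We have not optimized the exponents.

## IV. EVALUATION

We evaluate the bound analytically on a winding valley at inverse temperature $\beta\ge1$. Let $m=1$, fix smooth periodic functions $E$ and $g_i$, and take, up to an additive constant,
$$V(z,y)=\beta\Big[E(z)+\sum_i\big(1-\cos2\pi(y_i-g_i(z))\big)\Big].$$
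Then $A=\beta E$ up to a constant, and $M,L=O(\beta)$.

Each $\mu_z$ is a product of translates of a density $p$ that decreases away from its mode at $0$. By Cauchy–Schwarz and this monotonicity,
$$\int_0^{1/2}(u(y)-u(0))^2p(y)\,dy\le\tfrac14\int_0^{1/2}u'(y)^2p(y)\,dy,$$
and likewise on $[-1/2,0]$. Poincaré inequalities tensorize, so Assumption 2 holds with $\rho=1$ for every $\beta$.

Theorem 1 therefore gives the whole free energy profile to accuracy $\epsilon$ by time $\tilde O(\beta^7\epsilon^{-4})$. In comparison, the unbiased dynamics needs time at least $e^{\beta(\Delta-o(1))}$ to leave a well of $E$ of depth $\Delta$ from its bottom [20]. The acceleration is exponential, with no smallness condition on the coupling functions $g_i$.

## V. CONCLUSION

A single ABF trajectory removes free energy barriers in polynomial time, and its averages converge without reweighting. The argument uses local confidence bounds and visit counts, in the manner of [1], so it never waits for an incorrectly biased process to mix.

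The proof needs the bias to be a gradient, and thus does not cover ABF without projection. It also leaves open underdamped dynamics, time discretization and the optimal polynomial exponents.

## VI. PROOFS

We use one consequence of Assumption 2 repeatedly. Let $\psi$ be scalar or vector valued, with $\mu_z(\psi)=0$ and $|\psi|\le2M$. With $\bar u=\mu_z(u)$, we have $\mu_z(\psi u^2)=\mu_z\big(\psi(u-\bar u)(u+\bar u)\big)$. Cauchy–Schwarz then gives
$$|\mu_z(\psi u^2)|\le\sigma\,\mu_z(u^2)^{1/2}\,\mu_z(|\nabla_yu|^2)^{1/2}.\tag{9}$$

### A. Proof of Lemma 1

Write $q=(\theta,\kappa)\in\mathbb R^D$, where $D=(m+1)N$. By (1), $\dot q_t=v(X_t)$ with $v(x)=(K_s(z)f(x),K_s(z))_s$. The field $v$ does not depend on $q$. Let
$$\mathcal Q=\{q:\ 1\le\kappa(s)\le T+2,\ |\theta(s)|\le M\kappa(s)\text{ for all }s\}.$$
Fix a smooth, compactly supported map $a(q)$ that equals $\theta/\kappa$ near $\mathcal Q$. Put $\Gamma^0=\Gamma_T-\log(1/\delta)$.

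*Step 1: smoothing the initial state.* The map $a\mapsto A_a$ is linear, and (2) gives $\|\nabla A_a\|_\infty\le CN\|a\|$. The drift in (3) is therefore bounded by $C_0MN$ for some $C_0\ge1$. Set
$$t_0=(C_0MN)^{-2},\qquad\gamma=\frac{c}{MN(T+2)}.$$
Let $\zeta$ be uniform on $[0,\gamma]^D$, independent of $B$ and known at time zero. Define $\tilde q_t=q_t+\zeta$ and $\tilde a_t=a(\tilde q_t)$.

Since $|\theta_t(s)|\le M(\kappa_t(s)-1)$, for small $c$ we have $\tilde q_t\in\mathcal Q$ on $[0,T]$. Moreover, $\|\tilde a_t-a_t\|\le(\sqrt m+M)\gamma$. Decreasing $c$ if necessary, we obtain
$$\|\tilde a_t-a_t\|\le1/T,\qquad\|\nabla A_{\tilde a_t}-\nabla A_{a_t}\|_\infty\le1/T.\tag{10}$$

By Girsanov's theorem, there is a measure $\tilde{\mathbb P}$ under which $X$ has drift $0$ on $[0,t_0]$ and drift $-\nabla V_{\tilde a_t}(X_t)$ on $(t_0,T]$. The Girsanov integrand $k_t$ is the change of drift divided by $\sqrt2$, so $\int_0^T|k_t|^2dt\le1$. Hence $\tilde{\mathbb E}[(d\mathbb P/d\tilde{\mathbb P})^2]\le e$, and every event $\mathcal B$ determined by time $T$ satisfies
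$$\mathbb P(\mathcal B)\le\big(e\,\tilde{\mathbb P}(\mathcal B)\big)^{1/2}.\tag{11}$$

Under $\tilde{\mathbb P}$, the path of $X$ up to $t_0$ is Brownian and independent of $\zeta$. So $(X_{t_0},\tilde q_{t_0})$ has a density $p_0$, supported in $\mathbb T^d\times\mathcal Q$, with
$$p_0\le(1+t_0^{-1/2})^d\,\gamma^{-D}\le e^{C\Gamma^0}.$$
After $t_0$, the pair $(X,\tilde q)$ is a diffusion with generator
$$\mathcal L=\Delta_x-\nabla_xV_{a(q)}\cdot\nabla_x+v(x)\cdot\nabla_q.$$

*Step 2: a contraction.* Let $d\mathfrak m=e^{-V_{a(q)}(x)}dx\,dq$ and $w(x,q)=v(x)\cdot\nabla_qA_{a(q)}(z)$. For smooth, compactly supported $u(x,q)$, integration by parts gives
$$\int u\,\mathcal Lu\,d\mathfrak m=-\int|\nabla_xu|^2d\mathfrak m-\frac12\int wu^2\,d\mathfrak m.$$
Put $\Phi(x,q)=W(x,a(q))+w(x,q)/2$. Applying (4) for each $q$ yields $\int u(\mathcal L+\Phi)u\,d\mathfrak m\le0$.

Assume first that $W$ is smooth. Take a smooth, compactly supported $g(q)\ge\mathbf 1_{\mathcal Q}$, and let
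$$u_t(x,q)=\mathbb E_{x,q}\Big[g(q_t)\exp\int_0^t\Phi(X_\tau,q_\tau)\,d\tau\Big],$$
where the expectation refers to the diffusion generated by $\mathcal L$. All coefficients are smooth with bounded derivatives, so $u_t$ is smooth and solves $\partial_tu_t=(\mathcal L+\Phi)u_t$. It has compact support because $v$ is bounded. Therefore $\|u_t\|_{L^2(\mathfrak m)}\le\|g\|_{L^2(\mathfrak m)}$.

Apply Cauchy–Schwarz to $\int u_{T-t_0}\,p_0\,dx\,dq$ and let $g\downarrow\mathbf 1_{\mathcal Q}$. This gives
$$\Big(\tilde{\mathbb E}\exp\int_{t_0}^T\Phi(X_t,\tilde q_t)\,dt\Big)^2\le\operatorname{vol}(\mathcal Q)\,\|p_0\|_\infty\,e^{H},$$
where $H$ is the oscillation of $V_a(x)$ over all $x$ and all $\|a\|\le M$. We have $H\le M\sqrt d+CM$ and $\operatorname{vol}(\mathcal Q)\le(2M(T+2))^D$. The right side is thus at most $e^{C\Gamma^0}$.

For continuous $W$, approximate it uniformly from below by smooth functions on $\mathbb T^d$ times the compact range of $a(\cdot)$. This preserves (4) on that range, so the same bound holds.

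*Step 3: the work.* By the chain rule, $w(X_t,\tilde q_t)=(\partial_tA_{\tilde a_t})(Z_t)$. Also,
$$|\partial_t\tilde a_t(s)|=\frac{K_s(Z_t)\,|f(X_t)-\tilde a_t(s)|}{\tilde\kappa_t(s)}\le2M\,\partial_t\log\tilde\kappa_t(s).$$
By (2), every path satisfies $\int_{t_0}^T|w|\,dt\le CMN\log(T+2)\le C\Gamma^0$. With Step 2, we obtain
$$\tilde{\mathbb E}\exp\int_{t_0}^TW(X_t,\tilde a_t)\,dt\le e^{C\Gamma^0}.$$

By Markov's inequality and (11), the integral in this exponent exceeds $C\Gamma^0+1+2\log(1/\delta)$ with $\mathbb P$-probability at most $\delta$. Finally, $W\le1$ and (10) give
$$\int_0^TW(X_t,a_t)\,dt\le1+\ell+\int_{t_0}^TW(X_t,\tilde a_t)\,dt.\qquad\blacksquare$$

### B. Proof of Lemma 2

For a fixed table $\xi$, let
$$W(x)=G_\xi(z)\cdot\eta(x)-\tfrac14\sigma^2|G_\xi(z)|^2.$$
Then $W\le|\eta|^2/\sigma^2\le1$. By (9) and Young's inequality, $\mu_z(Wu^2)\le\mu_z(|\nabla_yu|^2)$. Multiplying by $e^{A_a-A}$ and integrating in $z$ shows that $W$ is admissible, with $\ell=0$.

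Fix an integer $T\ge1$. Since $|G_\xi|^2\le\sum_sK_s|\xi(s)|^2$, completing the square gives
$$\int_0^TW(X_t)\,dt\ge\sum_s\frac{|R_T(s)|^2}{\sigma^2\kappa_T(s)}-\frac{\sigma^2}4\sum_s\kappa_T(s)\,|\xi(s)-\xi^*(s)|^2,\tag{12}$$
where $\xi^*(s)=2R_T(s)/(\sigma^2\kappa_T(s))$. Note that $\|\xi^*\|\le4M/\sigma^2$.

Let $\xi$ range over the tables whose coordinates have the form $\frac{4M}{\sigma^2}\frac j{N+T}$, with integers $|j|\le N+T$. Because $\sum_s\kappa_T(s)=N+T$, the subtracted term in (12) is at most $m$ for one of these tables. There are $(2N+2T+1)^{mN}$ of them, and the logarithm of this number is at most $C\Gamma_T$. Apply Lemma 1 to each, with total failure probability $\delta/(2T^2)$. Summing over $T$ proves (5) at all integer times.

Between consecutive integers, the counts increase by a total of one, and $R_t(s)$ changes by at most $2M$ times the increase of $\kappa_t(s)$. The left side of (5) at time $t$ is therefore at most twice its value at $\lfloor t\rfloor$, plus $8M^2$. This proves (5) for all $t$.

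For $z\in\operatorname{supp}K_s$, the definition (1) gives
$$\kappa_t(s)\big(a_t(s)-F(z)\big)=R_t(s)-F(z)+\int_0^tK_s(Z_\tau)\big(F(Z_\tau)-F(z)\big)d\tau.$$
The integral has norm at most $b\,\kappa_t(s)$, and $|F|\le M\le\sigma$. Now (6) follows from (5). $\blacksquare$

### C. Proof of Corollary 1

By (6) and Jensen's inequality,
$$r_{a_t}(Z_t)^2\le C\sigma^2\Gamma_t\sum_s\frac{K_s(Z_t)}{\kappa_t(s)}=C\sigma^2\Gamma_t\,\frac d{dt}\sum_s\log\kappa_t(s).$$
Integrate, using $\Gamma_t\le\Gamma_T$ and $\kappa_T(s)\le T+1$. $\blacksquare$

### D. Proof of Lemma 3

Fix any table $a$. To verify (4) it suffices to consider $u>0$, since we can replace $u$ by $(u^2+\alpha)^{1/2}$ and let $\alpha\downarrow0$. Split the error of the bias as
$$A-A_a=U_1+U_2,\qquad U_1=\mathcal P\bar e_a,\qquad U_2=\mathcal P\hat e,\qquad \hat e=F-G_a-\bar e_a.$$
Then $\|U_1\|_\infty\le C$ and $|\hat e|=r_a$. The function $U_2$ may be large. Set
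$$h(z)=e^{-U_2(z)}\mu_z(u^2),\qquad P=\int u^2e^{-V_a}dx,\qquad Q=\sigma^2\mathcal E_a(u)+\int r_a^2\,u^2e^{-V_a}dx.$$
The $z$-marginal of $u^2e^{-V_a}$ is $e^{-U_1}h$, which is within a constant factor of $h$.

*Step 1: the function $h$ is nearly constant when $Q$ is small.* Differentiation gives
$$j:=\nabla h+h\nabla U_2=e^{-U_2}\big(2\mu_z(u\nabla_zu)-\mu_z(\eta u^2)\big).$$
By Cauchy–Schwarz and (9), $|j|^2/h\le2\sigma^2e^{-U_2}\mu_z(|\nabla u|^2)$. Hence $\int|j|^2/h\le C\sigma^2\mathcal E_a(u)$.

Let $I=\int|\nabla h|^2/h$. The last identity in (2) lets us replace the nonlocal field $\nabla U_2$ by the local error $\hat e$:
$$I=\int\frac{\nabla h\cdot j}h-\int\nabla h\cdot\hat e\le\sqrt I\,\Big[\Big(\int\frac{|j|^2}h\Big)^{1/2}+\Big(\int r_a^2h\Big)^{1/2}\Big].$$
Thus $I\le CQ$. Put $h_0=(\int\sqrt h)^2$. The Poincaré inequality for Lebesgue measure on $\mathbb T^m$, applied to $\sqrt h$, gives
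$$\int|h-h_0|\le\|\sqrt h-\sqrt{h_0}\|_2\,\|\sqrt h+\sqrt{h_0}\|_2\le C\sqrt{PQ}.\tag{13}$$

*Step 2: an admissible function.* Let $\chi(z)=\mu_z(\varphi)$. Applying (9) with $\psi=\varphi-\chi$ and integrating in $z$ yields
$$\Big|\int(\varphi-\chi)u^2e^{-V_a}dx\Big|\le\sqrt{PQ}.$$
By the definition of $\nu_a$, we have $\int(\chi-\nu_a(\varphi))e^{-U_1}dz=0$. Therefore
$$\int(\chi-\nu_a(\varphi))u^2e^{-V_a}dx=\int(\chi-\nu_a(\varphi))\,e^{-U_1}(h-h_0)\,dz.$$
Combining these with (13), we find $C_1\ge1$ such that, for every $\varepsilon\in(0,1]$,
$$\Big|\int(\varphi-\nu_a(\varphi))u^2e^{-V_a}dx\Big|\le C_1\sqrt{PQ}\le C_1(\varepsilon P+Q/\varepsilon).$$
Consequently, both functions
$$W_\pm(x,a)=\sigma^{-2}\Big[\pm\frac\varepsilon{C_1}\big(\varphi(x)-\nu_a(\varphi)\big)-\varepsilon^2-r_a(z)^2\Big]$$
satisfy (4). They are continuous and at most $2/\sigma^2\le1$, so they are admissible. On $\{\|a\|\le M\}$ we have $r_a\le2M$, and (7) then gives $\ell\le C$.

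*Step 3: conclusion.* Let $T\ge1$ be an integer. If $\varepsilon_T>1$, the claim at time $T$ is trivial. Otherwise, apply Lemma 1 to $W_\pm$ with $\varepsilon=\varepsilon_T$ and failure probability $\delta/(8T^2)$ each. Apply Corollary 1 with failure probability $\delta/2$. With probability at least $1-\delta$, for all these $T$,
$$\Big|\int_0^T\big(\varphi(X_t)-\nu_{a_t}(\varphi)\big)dt\Big|\le C\varepsilon_TT+\frac{C\sigma^2N\Gamma_T\log(T+2)}{\varepsilon_T}\le CT\varepsilon_T.$$
Passing to a noninteger time adds at most $2$. This is absorbed because $t\varepsilon_t$ is increasing and at least one. $\blacksquare$

### E. Proof of Theorem 1

We have $N^2\varepsilon_t^2\le16\Lambda\log^2(\Lambda(t+2))/t$, and the right side decreases in $t$. Given any $c_1>0$, a large enough $C_*$ thus ensures $\varepsilon_t\le c_1/N$ for all $t\ge t^*$.

Apply Lemma 2, and apply Lemma 3 to $\varphi$ and to every $K_s$. Dividing $\delta$ among these $N+2$ events changes $\Gamma_t$ by at most a constant factor. By (7), $\nu_a(K_s)\ge c/N$ for every table. Hence
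$$\kappa_t(s)/t\ge c/N-C\varepsilon_t,$$
and a small $c_1$ proves the first claim.

Substituting the first claim into (6) gives $\|G_{a_t}-F\|_\infty\le b+C\varepsilon_t\le CL\lambda$, since $1/N\le\lambda$. The bound on $A_{a_t}-A=\mathcal P(G_{a_t}-F)$ follows from (2). The third claim follows from Lemma 3 and $\|\pi_a-1\|_\infty\le Cb$. $\blacksquare$

### F. Proof of Theorem 2

Let $\Psi(a)(s)$ be the mean of $F$ under the probability density proportional to $K_se^{A_a-A}$. The derivative of $\Psi(\cdot)(s)$ in a direction $a'$ is the covariance of $F$ and $A_{a'}$ under that density. Its norm is at most $b\|A_{a'}\|_\infty\le Cb\|a'\|$. For small $c_0$, the map $\Psi$ is therefore a contraction, and its fixed point $a^*$ is the unique solution of (8).

Each $a^*(s)$ is an average of $F$ over $\operatorname{supp}K_s$. Hence $\|a^*\|\le M$, and $|F-a^*(s)|\le b$ on that support. In particular $|F-G_{a^*}|\le b$, so no clipping occurs and $\nu_{a^*}\propto e^{-V_{a^*}}$.

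Put $\chi_s=K_s(F-a^*(s))$. Then $|\chi_s|\le bK_s\le1$ for small $c_0$, and $\nu_{a^*}(\chi_s)=0$. By (7),
$$|\nu_a(\chi_s)|\le Cb\,\|a-a^*\|/N.$$
From (1),
$$\kappa_t(s)\big(a_t(s)-a^*(s)\big)=R_t(s)-a^*(s)+\int_0^t\chi_s(Z_\tau)\,d\tau.$$

Add the $mN$ coordinates of the functions $\chi_s$ to the union bound in the previous proof. Let $J(t)=\int_0^t\|a_\tau-a^*\|d\tau$. Using (5), Lemma 3 and $\kappa_t(s)\ge ct/N$, we obtain
$$J'(t)\le C_2b\,\frac{J(t)}t+CN\varepsilon_t\qquad(t\ge t^*).\tag{14}$$

Choose $c_0$ so that $C_2b\le1/4$. Then $(t^{-1/4}J)'\le CNt^{-1/4}\varepsilon_t$. We have $J(t^*)\le2Mt^*$, and $\varepsilon_\tau\le\varepsilon_t\sqrt{t/\tau}$ for $\tau\le t$. Integration gives
$$J(t)/t\le2M(t^*/t)^{3/4}+CN\varepsilon_t.$$
Inserting this into (14) proves the stated bound.

Since $\delta$ is arbitrary and $\varepsilon_t=O(t^{-1/2}\log t)$, the almost sure rate follows. By (7), $\nu_{a_t}\to\nu_{a^*}$. Applying Lemma 3 to a countable dense family of functions $\varphi$ gives the convergence of the occupation measure. $\blacksquare$
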